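# Lower Bounds for Updating the Weights of the Multicast Decentralized Optimization Algorithm When Users Join and Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's multicast algorithm for network resource allocation averages the iterates of neighboring users with doubly stochastic weights. We ask how much, and how far away, symmetric weights must be revised when one of at most $K$ users joins or leaves, if their spectral gap is to stay within a factor $q$ of the best possible. For every fixed $q$ and large $K$, we construct sequences of such moves on which, on average, $K^{\Omega(1/q)}$ users per move must revise their weights. Conversely, if $q\ge128$ and the best gap never falls below $1/\tau$, a centralized online rule changes a total weight of $O(\tau qK^{256/q}\log K)$ per move over long sequences. We also prove that, if degrees are at most $\Delta$ and revisions are confined to $r$ hops from the moving user, the best attainable factor is $\Theta(\min\{\Delta,1+K/r^2\})$. Both lower bounds hold even when all moves are known in advance.

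*Key words and phrases.* Decentralized optimization, fastest mixing Markov chain, dynamic network, lower bound.

## 1. Introduction

In decentralized resource allocation, users maximize the sum of their private utility functions by exchanging points with their neighbors. Iiduka's multicast algorithm [10] combines a proximal step, a weighted average over neighbors, and an ergodic mean. The users set the weights beforehand by local cooperation [10, Subsection 2.2], and the network is fixed. The first item of future work in [10] concerns networks that users may enter and leave.

Restoring double stochasticity after such a move is easy. Preserving the quality of the weights is harder. We measure the quality of symmetric weights by their *spectral gap*. For the quadratic utilities of Section 5 and the step size $1/\sqrt{n+1}$ used in [10], the reciprocal of the gap is exactly the worst-case asymptotic error constant of the algorithm.

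Earlier work is of three kinds.

(I) *Optimal weights on a fixed network.* Boyd, Diaconis, and Xiao [2] found the fastest mixing weights by semidefinite programming; see also [17]. They showed that simple degree-based weights lose at most a factor of the order of the maximum degree. Roch [15] and Olesker-Taylor and Zanetti [14] related the optimal gap to vector embeddings and vertex expansion.

(II) *Decentralized selection.* Reference [3] optimizes weights by a distributed subgradient method. Reference [8] trades locality against quality by minimizing Schatten norms. Reference [12] gives lower bounds on the number of rounds needed to estimate the gap of a given graph.

(III) *Dynamic algorithms.* Expander pruning [13, 16] preserves conductance under deletions by discarding vertices. The closest general result is that of Bhattacharya, Buchbinder, Levin, and Saranurak [1]. It maintains an approximate solution of changing packing and covering constraints while moving at most a logarithmic factor more than the best offline solution. It does not say how much the offline solution must move.

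To our knowledge, this literature leaves two questions open. Suppose that the gap must always be within a factor $q$ of the optimum.

(a) How much weight must be changed when one user moves?

(b) How far from that user must the changes reach?

Our answers, for networks with at most $K$ users, are as follows.

(A) For no constant $q$ does a change of $K^{o(1)}$ per move suffice. If the optimal gap stays above $K^{-1/q}$, the worst-case average change per move is $K^{\Theta(1/q)}$, for $q$ between $128$ and a small multiple of $\log K/\log\log K$ (Theorem 2.5 and Corollary 2.6).

(B) With maximum degree $\Delta$ and changes confined to $r$ hops, the best factor has the order $\min\{\Delta,1+K/r^2\}$, with no logarithmic loss (Theorem 2.7). Hence the degree-based weights that appear in the examples of [10] have the best worst-case order until $r$ reaches about $\sqrt{K/\Delta}$.

The proofs borrow three groups of ideas. The online rule in (A) is an entropic projection, and its analysis through multipliers follows [1, 5]. Nested blocks of time are standard in dynamic algorithms [13]. The upper bound in (B) uses balls chosen at a critical scale, as in Guth's work [9], and balls of random radius, as in [6, 11]. The principal new steps are an absolute bound on the multipliers (Lemma 3.3) and a single choice of weights that dominates all others up to a controlled error (Lemma 4.3).

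Section 2 states the results, and Sections 3 and 4 prove them. Section 5 interprets them for the multicast algorithm. Section 6 lists open problems, and the Appendix collects the standard facts we use.

## 2. Outline of results

### 2.1. The basic model

A *network* is a connected graph $G=(I,E)$ with at least three users. We write $X\lesssim Y$ when $X\le cY$ for an absolute constant $c$.

A *history* is a sequence of networks $G_t=(I_t,E_t)$ $(t=0,\dots,T)$ with the following properties.

**Assumption 2.1.**

(H1) Each $G_t$ has at most $K$ users.

(H2) $G_t$ arises from $G_{t-1}$ by one *move*: a user is added or deleted together with its links. A returning user counts as a new user.

For question (a), we also use a parameter $\tau\ge1$ and the optimal gap $\gamma^*$ defined below.

**Assumption 2.2.** (H3) $\gamma^*(G_t)\ge1/\tau$ for all $t$.

### 2.2. Weighted parameters and their revision

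Let
$$\mathcal W(G):=\Big\{w\in\mathbb R_+^E:\ \sum_{e\ni v}w(e)\le1\ \ (v\in I)\Big\}.$$
Each $w\in\mathcal W(G)$ gives a symmetric doubly stochastic matrix $\Omega$, with $\omega_{uv}=w(uv)$ on links and the remainder on the diagonal. For a scalar or vector function $f$ on $I$, put $|\nabla_{uv}f|:=|f(u)-f(v)|$ and
$$\mathcal E_w(f):=\sum_{e\in E}w(e)|\nabla_ef|^2,\qquad \operatorname{Var}(f):=\min_a\sum_{v\in I}|f(v)-a|^2=\frac1{|I|}\sum_{\{u,v\}\subset I}|f(u)-f(v)|^2 .$$
The spectral gap and the optimal gap are
$$\gamma(w):=\min_{f\text{ nonconstant}}\frac{\mathcal E_w(f)}{\operatorname{Var}(f)},\qquad\gamma^*(G):=\max_{w\in\mathcal W(G)}\gamma(w)\in(0,2].$$

A *schedule* for a history is any sequence $w_t\in\mathcal W(G_t)$. Absent links have weight zero.

- The schedule is *$q$-optimal* if $\gamma(w_t)\ge\gamma^*(G_t)/q$ for all $t$.
- Its *cost* is $\sum_{t=1}^T\sum_e|w_t(e)-w_{t-1}(e)|$.
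- It has *radius $r$* if each move changes weights only on links with an endpoint within distance $r$ of the moving user. Distance is measured in the larger of the two networks.

In one step, the weights at one user change by at most $2$ in total, and each link has two ends. Thus the number of users who revise their weights in a step is at least the cost of that step.

**Example 2.3.** The matrices in [10, Examples 2.6 and 2.7] are given by the Metropolis weights $w(uv)=1/(1+\max\{\deg u,\deg v\})$. If degrees are at most $\Delta$, these weights form a $(\Delta+1)$-optimal schedule of radius $1$.

### 2.3. An algorithm for revising the weights

The following online rule uses the whole current network. Put $\delta:=1/(4K)$, let $q\ge128$, and define
$$\mathcal K_t:=\{w\in\mathcal W(G_t):\ w\ge\delta,\ \ \gamma(w)\ge\gamma^*(G_t)/q\}.$$

**Algorithm 2.4** (Entropic projection; cf. [1, 5]).

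*Step* 0. Choose $w_0\in\mathcal K_0$, and let $t:=1$.

*Step* 1. For $e\in E_t$, put $\bar w_t(e):=w_{t-1}(e)$ if $e\in E_{t-1}$, and $\bar w_t(e):=\delta$ otherwise.

*Step* 2. Let $w_t$ minimize $\sum_{e\in E_t}\big[w(e)\log\frac{w(e)}{\bar w_t(e)}-w(e)\big]$ over $\mathcal K_t$. Increase $t$ by one and return to *Step* 1.

### 2.4. Bounds on the cost and the radius

**Theorem 2.5.** *There is an absolute constant $c\in(0,1)$ with the following properties.*

(i) *Let $q\ge1$, and suppose that $\mu:=\min\{\tau,K^{c/q}\}\ge1/c$. There are arbitrarily long histories satisfying* (H1)–(H3) *on which every $q$-optimal schedule costs at least $c\mu T/q$.*

(ii) *Let $q\ge128$. On every history satisfying* (H1)–(H3), *Algorithm 2.4 is $q$-optimal and costs*
$$O\big(\tau\,q\,K^{256/q}\log K\cdot(T+K)\big).$$

Substituting $\tau=K^{1/q}$ gives the following.

**Corollary 2.6.** *Let $K$ be large, $128\le q\le\frac c4\frac{\log K}{\log\log K}$, and $\tau=K^{1/q}$. Over histories satisfying* (H1)–(H3) *with $T\ge K$, the least worst-case average cost per move of $q$-optimal schedules is $K^{\Theta(1/q)}$, both online and offline.*

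The next theorem does not need (H3).

**Theorem 2.7.** *Let $K\ge3$, $\Delta\ge2$, and $r\ge1$ be integers, and put $q^*:=\min\{\Delta,\,1+K/r^2\}$. Consider histories with degrees at most $\Delta$.*

(i) *There is such a history on which every $q$-optimal schedule of radius $r$ has $q\gtrsim q^*$.*

(ii) *There is a rule $G\mapsto w(G)$, depending on $K$, $\Delta$, and $r$, which has radius $r$ and is $O(q^*)$-optimal on every such history.*

Both lower bounds concern every schedule on one fixed history. They therefore cover randomized and centralized methods, including those that know the future.

## 3. Lemmas and proof of Theorem 2.5

Lemma 3.1 gives the lower bound. Lemmas 3.2 and 3.3 give the upper bound.

**Lemma 3.1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $q\ge1$, let $m\ge2$ be an integer, and put $D:=\lceil16q/c_1\rceil$. There are arbitrarily long histories, with at most $m^{2D}$ users and $\gamma^*(G_t)\ge c_1/m^2$, on which every $q$-optimal schedule costs at least $m^2T/(8D)$.*

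*Proof.* We describe the history for any $D\ge2$. Its permanent users form the grid $\{1,\dots,m\}^D$ and two cliques $R_-$ and $R_+$, each of size $m^D$. Let $E^j$ be the set of grid links in direction $j$.

Divide the face $\{x_j=1\}$ into $m^{D-2}$ groups of $m$ users. For the $l$-th group, define a *connector of type $j$*, adjacent to that group and to the $l$-th user of $R_-$. Do the same for $\{x_j=m\}$ and $R_+$. In *state $j$*, exactly the connectors of type $j$ are present.

The history cycles through the states $1,\dots,D$, always adding the new connectors before deleting the old ones. A cycle has $4Dm^{D-2}$ moves, and there are at most $4m^D\le m^{2D}$ users.

Every network in the history contains all connectors of some type $j$, and connectors of at most one other type. Assign

- weight $1/4$ to the links in $E^j$ and to all links between connectors and cliques;
- weight $1/(4m)$ to links between connectors of type $j$ and the grid;
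- weight $1/(4m^D)$ to clique links, and weight zero to all other links.

These weights are feasible. Let $f$ have energy $\mathcal E$, and let $a_\pm$ be its means on $R_\pm$. The sum of $(f-a_\pm)^2$ over $R_\pm$ is at most $4\mathcal E$. Hence it is $O(\mathcal E)$ over the adjacent connectors, and $O(m\mathcal E)$ over the corresponding face in direction $j$. The Cauchy–Schwarz inequality along the lines in direction $j$ now gives
$$\sum_{v\in\text{grid}}(f(v)-a_-)^2\lesssim m^2\mathcal E,\qquad m^{D-1}(a_+-a_-)^2\lesssim m\mathcal E .$$
Therefore $\sum_v(f(v)-a_-)^2\lesssim m^2\mathcal E$. This proves $\gamma^*(G_t)\ge c_1/m^2$ with $c_1$ independent of $D$. We now fix $D$ as in the statement.

In state $j$, take $f=x_j$ on the grid, $f=1$ on $R_-$ and its connectors, and $f=m$ on $R_+$ and its connectors. Then $\mathcal E_w(f)$ is the total weight $w(E^j)$, and $\operatorname{Var}(f)\ge m^D(m-1)^2/2\ge m^{D+2}/8$. So a $q$-optimal schedule has
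$$w(E^j)\ge\frac{c_1m^D}{8q}\ge\frac{2m^D}{D}\quad\text{in state }j .$$
At the start of a cycle, $\sum_jw(E^j)\le m^D/2$, so at least $D/2$ directions have $w(E^j)\le m^D/D$. Each of them must gain at least $m^D/D$ during the cycle. Every cycle thus costs at least $m^D/2$. □

From now on, write $\lambda_t:=\gamma^*(G_t)$ and $\Lambda:=\log(4K)$. Given vector functions $F_t$ and nonnegative functions $y_t$ on $I_t$, extended by zero to absent users, put
$$M:=\sum_{t=1}^T\lambda_t\operatorname{Var}(F_t),\qquad P:=\sum_{t=1}^T\sum_vy_t(v),$$
where the variance of $F_t$ is taken on $I_t$.

**Lemma 3.2.** *Algorithm 2.4 is well defined, and there are $F_t$ and $y_t\ge0$ such that*

(i) *for every interval $J$ of times and every link $uv$ present throughout $J$,*
$$\sum_{t\in J}|\nabla_{uv}F_t|^2\le\Lambda+\sum_{t\in J}\big(y_t(u)+y_t(v)\big);\tag{3.1}$$

(ii) $P\le\frac{4M}{3q}+K+T$;

(iii) *the cost is at most $2M/q+K+T$.*

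*Proof.* The gap constraint is a linear matrix inequality on the functions of mean zero. If $w^*$ is optimal for $G_t$, then $\frac32\delta+\frac12w^*$ satisfies all constraints strictly. Thus $\mathcal K_t$ is nonempty, compact, and convex, and multipliers exist by Proposition 7.1 (iv).

Write the matrix multiplier as the Gram matrix of a vector function $F_t$. We obtain $y_t,\nu_t\ge0$ with
$$\log\frac{w_t(e)}{\bar w_t(e)}=|\nabla_eF_t|^2-y_t(u)-y_t(v)+\nu_t(e)\qquad(e=uv\in E_t).\tag{3.2}$$
Complementary slackness gives $\mathcal E_{w_t}(F_t)=\lambda_t\operatorname{Var}(F_t)/q$. It also shows that $y_t(v)>0$ only if $\sum_{e\ni v}w_t(e)=1$, and that $\nu_t(e)>0$ only if $w_t(e)=\delta$.

(i) Sum Equation (3.2) over $J$. The left side telescopes to at most $\log(1/\delta)=\Lambda$.

(ii) If $\nu_t(e)>0$, the left side of Equation (3.2) is nonpositive, so $\nu_t(e)\le y_t(u)+y_t(v)$. Hence $\delta\sum_e\nu_t(e)\le\frac14\sum_vy_t(v)$.

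Let $m_t\le K/2$ be the total weight of $w_t$. The total weight of $\bar w_t$ is at most $m_{t-1}+1/4$. Multiply Equation (3.2) by $w_t(e)$, sum over $e$, and use $a\log(a/b)\ge a-b$. This gives
$$m_t-m_{t-1}-\frac14\le\frac{\lambda_t}{q}\operatorname{Var}(F_t)-\frac34\sum_vy_t(v).$$
Summing over $t$ proves (ii).

(iii) If $w_t(e)>\bar w_t(e)$, then $\nu_t(e)=0$, and Equation (3.2) gives $w_t(e)-\bar w_t(e)\le w_t(e)|\nabla_eF_t|^2$. The total of all increases is therefore at most $M/q+T/4$. The total of all decreases exceeds it by at most $m_0\le K/2$. □

**Lemma 3.3.** *Suppose that* (H1)–(H3) *and Inequality* (3.1) *hold. Then, for every integer $k\ge1$,*
$$M\le32(k+1)P+O\big(k^2K^{1/k}\Lambda\tau(T+K)\big).$$

*Proof.* Replace each coordinate $f$ of each $F_t$ by the two coordinates $(f-a)_+$ and $(a-f)_+$, where $a$ is a median of $f$ on $I_t$. Inequality (3.1) persists, and every coordinate is now nonzero at no more than half of $I_t$. The original $M$ is at most
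$$M':=\sum_t\lambda_t\sum_v|F_t(v)|^2 .$$

*Blocks.* Put $p:=\lceil\log_2K\rceil$ and $L_i:=2^{\lceil ip/k\rceil}$ $(0\le i\le k)$. Cut $\{1,\dots,T\}$ into consecutive *blocks of level $i$*, of length $L_i$ except possibly for the last one. Then $L_0=1$ and $K\le L_k<2K$. A block of level $i\ge1$ consists of at most $N:=4K^{1/k}$ blocks of level $i-1$.

For a block $J$, let $F_J(v):=(F_t(v))_{t\in J}$. Define $\theta>0$ by $\theta^2:=32(k+1)\Lambda\tau$. Define $Y_J(v)$ in two steps. First multiply $F_J(v)$ by $(1-\theta/|F_J(v)|)_+$, leaving the zero vector unchanged. Then, if the level $i$ is positive, project the component of each sub-block of level $i-1$ onto the ball of radius $2\theta$. By Proposition 7.1 (i),

- $|\nabla_eY_J|\le|\nabla_eF_J|$;
- $Y_J(v)=0$ if $|F_J(v)|\le\theta$, and zero coordinates stay zero;
- $|Y_J(v)|^2\le4N\theta^2$ if the level is positive.

*An estimate for one block.* Choose $s\in J$ with $\lambda_s$ largest. We claim that
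$$\lambda_s\sum_v|Y_J(v)|^2\le4\sum_{t\in J}\sum_vy_t(v)+\frac{4\Lambda}{\theta^2}\sum_v|F_J(v)|^2+O(|J|N\theta^2).\tag{3.3}$$
Let $Z$ be the set of users present at some, but not all, times in $J$. Then $|Z|<|J|$, so $Z$ is empty at level $0$. If $|Z|>|I_s|/2$, fewer than $3|J|$ users appear during $J$, and the bound on $|Y_J|$ proves Inequality (3.3).

Otherwise each coordinate of $Y_J$ is nonzero at no more than $(|I_s|+|Z|)/2\le\frac34|I_s|$ users. By the Cauchy–Schwarz inequality, its squared norm on $I_s$ is at most four times its variance there. With $w^*$ optimal for $G_s$, we get
$$\lambda_s\sum_{v\in I_s}|Y_J(v)|^2\le4\,\mathcal E_{w^*}(Y_J).$$
The links meeting $Z$ have total weight at most $|Z|$. These links and the users outside $I_s$ contribute $O(|J|N\theta^2)$.

Every other link of $G_s$ is present throughout $J$, so Inequality (3.1) applies to it. It contributes only if an endpoint has $|F_J|>\theta$, and such links have total weight at most $\theta^{-2}\sum_v|F_J(v)|^2$. Since $\sum_{e\ni v}w^*(e)\le1$, Inequality (3.3) follows.

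*Summation.* Fix $v$ and $t$. If some block $J\ni t$ has $|F_J(v)|>2\theta$, take the one of lowest level. The projection in the second step does not affect the sub-block containing $t$. So the $t$-component of $Y_J(v)$ has norm at least $|F_t(v)|/2$.

For all remaining pairs $(v,t)$, the block $J\ni t$ of level $k$ has $|F_J(v)|\le2\theta$. There are at most $T/K+1$ blocks of level $k$, and at most $3K$ users appear in each. These pairs contribute $O(\theta^2(T+K))$ to $M'$.

Now sum Inequality (3.3) over all blocks of the $k+1$ levels. Since $\sum_t\sum_v|F_t(v)|^2\le\tau M'$ by (H3), we find
$$M'\le16(k+1)\Big(P+\frac{\Lambda\tau}{\theta^2}M'\Big)+O\big(kN\theta^2(T+K)\big).$$
The coefficient of $M'$ on the right is $1/2$, which proves the lemma. □

*Proof of Theorem 2.5.* (i) Put $c:=c_1^2/544$, and apply Lemma 3.1 with $m:=\lfloor\sqrt{c_1\mu}\rfloor\ge2$. Since $D\le17q/c_1$, we have $m^{2D}\le\mu^D\le K$. Moreover, $c_1/m^2\ge1/\tau$ and $m^2/(8D)\ge c_1\mu/(32D)\ge c\mu/q$.

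(ii) Put $k:=\lfloor q/128\rfloor$, so that $k\ge q/256$ and $k+1\le q/64$. Lemmas 3.2 (ii) and 3.3 give
$$M\le\tfrac23M+O\big(k^2K^{1/k}\Lambda\tau(T+K)\big).$$
Lemma 3.2 (iii) completes the proof. □

## 4. Lemmas and proof of Theorem 2.7

Lemma 4.1 gives the lower bound. Lemmas 4.2–4.4 construct weights on one piece of a network, and Lemma 4.5 supplies the pieces.

**Lemma 4.1.** *Suppose that $D:=\lfloor\min\{\Delta,K/(20r^2)\}\rfloor\ge4$. There is a history with degrees at most $\Delta$ on which every $q$-optimal schedule of radius $r$ has $q\gtrsim D$.*

*Proof.* Let $m$ be the power of two in $[r,2r)$. A *branch* consists of two complete binary trees with $m$ leaves each, whose leaves are joined in pairs by $m$ disjoint paths of length $m$. It has $m^2+3m-2\in[m^2,2m^2]$ users.

Take $D$ branches with roots $a_j,z_j$, and join a center $o$ to every $a_j$. Add a complete binary tree, the *reservoir*, with between $Dm^2$ and $2Dm^2$ users. In *state $j$*, one further user connects $z_j$ to the root of the reservoir. The history visits all states, adding each new connector before deleting the old one. There are at most $4Dm^2+3\le K$ users, and degrees are at most $D$.

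Both ends of each link $oa_j$ are farther than $r$ from every connector. The weights of these links therefore never change, and some $j$ has $w(oa_j)\le1/D$. In state $j$, test the indicator function of the set formed by $o$ and the other branches. This set and its complement each contain at least $(D-1)m^2$ users. Hence
$$\gamma(w)\lesssim\frac1{D^2m^2}.$$

It remains to show that $\gamma^*\gtrsim1/(Dm^2)$ in state $j$. For a function $f$ and a subgraph $X$, let $e(X)$ be the sum of $|\nabla f|^2$ over the links of $X$. On a complete binary tree $X$ of depth $k$,
$$\sum_{v\in X}(f(v)-f(\text{root}))^2\le2^{k+1}e(X).\tag{4.1}$$
Indeed, write $f-f(\text{root})$ as the sum of its increments at depths $l=1,\dots,k$. Each link at depth $l$ affects fewer than $2^{k-l+1}$ users. The triangle and Cauchy–Schwarz inequalities then give Inequality (4.1).

Let $X$ be a branch with roots $a,z$. Along each of its $m$ routes, split $f(z)-f(a)$ into the parts in the two trees and the part on the path. Averaging over the routes and using Inequality (4.1) gives $(f(z)-f(a))^2\le6e(X)$. The same estimates then give
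$$\sum_{v\in X}(f(v)-f(a))^2\lesssim m^2e(X).$$
Let $w'$ equal $1/(4D)$ on the links $oa_l$ $(l\ne j)$ and $1/4$ on all other links. These weights are feasible. The two branch estimates and Inequality (4.1) for the reservoir yield $\sum_v(f(v)-f(o))^2\lesssim Dm^2\mathcal E_{w'}(f)$. □

In the next two lemmas, $A$ is the vertex set of an arbitrary finite graph, and $\mathcal W$ is its set of feasible weights.

**Lemma 4.2.** *Let $F\colon A\to\mathbb R^p$ and $\rho\colon A\to(0,\infty)$ satisfy $\sum_v\rho(v)^2\le3$ and $|\nabla_{uv}F|\le\rho(u)+\rho(v)$ on every link. Let $N(v)$ consist of $v$ and its neighbors $u$ with $\rho(u)\le\rho(v)$. There is $H\colon A\to\mathbb R^p$ such that $|F-H|\le13$ everywhere and*
$$\sum_v\rho(v)\,o(v)\lesssim1,\qquad\text{where }\ o(v)^2:=\sum_{j=1}^p\max_{u\in N(v)}(H_j(u)-H_j(v))^2 .$$

*Proof.* Give the link $uv$ the length $\rho(u)+\rho(v)$, and let $d$ be the resulting distance. Then $F$ is $1$-Lipschitz. Let $D(x,s)$ be the closed ball, and let $D^+(x,s)$ be this ball together with its neighbors. Put
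$$a(x,s):=\sum_{v\in D^+(x,s)}\rho(v)^2,\qquad s_x:=\max\{s:\ a(x,s)\ge s^2\}\in[\rho(x),\sqrt3].$$
The maximum exists because $a(x,\cdot)$ is bounded and nondecreasing. For every $s\ge s_x$ we have $a(x,s)\le s^2$. In that case $\rho\le s$ on $D^+(x,s)$, and so
$$D^+(x,s)\subset D(x,3s).\tag{4.2}$$

Scan the vertices in order of decreasing $s_x$. Select $x$ whenever $D^+(x,s_x)$ misses the corresponding sets of all vertices selected before. Call the selected vertices $x_1,x_2,\dots$ and their radii $s_1,s_2,\dots$. Disjointness gives $\sum_ks_k^2\le3$. By Relation (4.2), the balls $D(x_k,6s_k)$ cover $A$.

Choose $t_k$ uniformly in $[6s_k,7s_k]$, and put $D_k:=D(x_k,t_k)$. Let $k(v)$ be the first index with $v\in D_k$, and define $H(v):=F(x_{k(v)})$. Then $|F-H|\le7\sqrt3<13$.

Fix $v$, and let $k_1<\dots<k_b$ be the values of $k(\cdot)$ on $N(v)$. For each such value $k$, we have $v\in D^+(x_k,7s_k)$, and hence $|F(x_k)-F(v)|\le21s_k$. The triangle inequality, first in each coordinate and then in $\mathbb R^p$, gives
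$$o(v)\le\sum_{l<b}|F(x_{k_l})-F(x_{k_b})|\le42\sum_{l<b}s_{k_l}.$$
For $l<b$, the ball $D_{k_l}$ contains some but not all of $N(v)$.

Since $N(v)\subset D(v,2\rho(v))$, a given $D_k$ splits $N(v)$ with probability at most $4\rho(v)/s_k$. It can do so only if $v\in D^+(x_k,7s_k)$. Therefore
$$\mathbb E\sum_v\rho(v)o(v)\le168\sum_ka(x_k,7s_k)\le168\cdot49\sum_ks_k^2\lesssim1 .$$
Some choice of the radii attains this bound. □

**Lemma 4.3.** *There is $w\in\mathcal W$ such that, for all $w'\in\mathcal W$ and $f\in\mathbb R^A$,*
$$\Psi(w',f):=\min_{h\in\mathbb R^A}\Big[\mathcal E_{w'}(h)+\frac1{|A|}\|f-h\|^2\Big]\lesssim\mathcal E_w(f).$$

*Proof.* It suffices to prove, with an absolute constant $c_2$, that every finite family $(w_j,f_j)$ satisfies
$$Q:=\sum_j\Psi(w_j,f_j)\le c_2\max_{w\in\mathcal W}\mathcal E_w(F),\qquad F:=(f_j)_j .\tag{4.3}$$
Indeed, suppose that no $w$ works with the constant $c_2$. By compactness, some finite family has $\min_w\max_j[\Psi(w_j,f_j)-c_2\mathcal E_w(f_j)]>0$. The minimax theorem replaces the maximum by an average with fixed probabilities $p_j$. The family $(w_j,\sqrt{p_j}f_j)$ then violates Inequality (4.3).

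If the maximum in Inequality (4.3) is zero, then $Q=0$. We may thus assume that it equals $1$ and that $Q>0$. Proposition 7.1 (ii) gives $y\ge0$ with $\sum_vy(v)=1$ and $|\nabla_{uv}F|^2\le y(u)+y(v)$.

Let $g_j$ attain $\Psi(w_j,f_j)$, and put
$$\sigma(v)^2:=\sum_j\sum_{e\ni v}w_j(e)|\nabla_eg_j|^2,\qquad\rho(v)^2:=y(v)+\frac{\sigma(v)^2}{2Q}+\frac1{|A|}.$$
Since $\sum_v\sigma(v)^2\le2Q$, Lemma 4.2 applies and provides $H$.

Write $\mathcal E_w(\cdot,\cdot)$ for the bilinear form of $\mathcal E_w$. The optimality of $g_j$ in the direction $H_j-g_j$ gives
$$Q=\sum_j\Big[\mathcal E_{w_j}(g_j,H_j)+\frac1{|A|}\langle f_j-g_j,f_j-H_j\rangle\Big].$$
The inner products contribute at most $13\sqrt Q$. For the energies, assign each link to an endpoint where $\rho$ is largest. Apply the Cauchy–Schwarz inequality over the links assigned to $v$, whose $w_j$-weights sum to at most $1$, and then over $j$. The energies contribute at most
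$$\sum_v\sigma(v)o(v)\le\sqrt{2Q}\sum_v\rho(v)o(v)\lesssim\sqrt Q .$$
Hence $Q\lesssim1$. □

**Lemma 4.4.** *Let $G$ be a network, let $\emptyset\ne S\subset I$, and let $A$ consist of $S$ and its neighbors. There is $w'\in\mathcal W(G[A])$, determined by $S$ and the induced graph $G[A]$ alone, such that $\gamma^*(G)\operatorname{Var}(g)\le2\mathcal E_{w'}(g)$ for every $g$ vanishing outside $S$.*

*Proof.* Let $\bar g$ be the mean of $g$ on $S$, and put $\Gamma_1(g):=\sum_{v\in S}(g(v)-\bar g)^2$ and $\Gamma_2(g):=\bar g^2$. Then
$$\operatorname{Var}(g)=\Gamma_1(g)+\beta\Gamma_2(g),\qquad\beta:=|S|(1-|S|/|I|).$$
For $l=1,2$, use compactness to choose $w^l\in\mathcal W(G[A])$ for which $\mathcal E_{w^l}\ge\mu\Gamma_l$ holds on these functions with the largest possible $\mu$. If $\Gamma_l\equiv0$, choose $w^l=0$.

The restriction of the optimal weights of $G$ is a competitor in both problems. So $\mathcal E_{w^1}\ge\gamma^*(G)\Gamma_1$ and $\mathcal E_{w^2}\ge\gamma^*(G)\beta\Gamma_2$. Take $w':=(w^1+w^2)/2$. □

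Below, $d$ is the hop distance in $G$, and $B(v,s)$ is the closed ball.

**Lemma 4.5.** *Let $G$ have at most $K$ users. Let $R$ be a power of two with $2\le R\le\sqrt K$, and put $\kappa:=K/R^2$. There are a function $\varphi\colon I\to[0,1]$, finitely many functions $\chi_a\colon I\to[0,1]$, and numbers $c_a,\ell_a>0$ with the following properties. Here $A_a$ denotes the support of $\chi_a$ together with its neighbors.*

(i) $\varphi+\sum_ac_a\chi_a=1$.

(ii) *If $\varphi(v)>0$, then $v$ and its neighbors have degree at most $4\kappa$.*

(iii) *$|\nabla_e\chi_a|\le\ell_a$ on every link, and $|A_a|\ell_a^2\lesssim\kappa$.*

(iv) *$\sum_{a:\,v\in A_a}c_a\le1280$ for every $v$.*

(v) *The data $(c_a,\chi_a,G[A_a])$ with $v\in A_a$ are determined by $K$, $R$, and $G[B(v,9R)]$.*

*Proof.* Write $[x]:=\min\{1,x_+\}$ and $V_s:=K(s/R)^4$. The *scales* are $s=2,4,8,\dots,R$. Let $X_s$ be the set of users $x$ for which $s$ is the largest scale with $|B(x,s)|\ge V_s$. Then
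$$|B(x,s')|\le V_{s'}\quad\text{for all }x\in X_s\text{ and all powers of two }s'>s.\tag{4.4}$$
For $s'>R$, this holds because $V_{s'}>K$.

Define
$$\Theta_s(v):=\max_{s'\ge s}\big[1-d(v,X_{s'})/s'\big],\qquad\Phi_s:=\Theta_s-\Theta_{2s},\qquad\varphi:=1-\Theta_2,$$
where $s'$ runs over the scales, $\Theta_{2R}:=0$, and $d(v,\emptyset):=\infty$. We have $\Phi_s\ge0$, $|\nabla_e\Phi_s|\le2/s$, and $\varphi+\sum_s\Phi_s=1$. Moreover, $\Phi_s(v)>0$ implies $d(v,X_s)<s$.

For a user $y$, a scale $s$, and $i\in\{1,\dots,m_s\}$, where $m_s:=R/s$, put $a:=(y,s,i)$ and
$$\eta_{y,s}(v):=\Big[3-\frac{d(v,y)}s\Big],\qquad Z_s:=\max\Big\{V_s,\sum_y\eta_{y,s}\Big\},$$
$$\chi_a:=[m_s\Phi_s-i+1]\,\frac{V_s\,\eta_{y,s}}{Z_s},\qquad c_a:=\frac1{m_sV_s}.$$
Discard the indices with $\chi_a\equiv0$.

(i) If $\Phi_s(v)>0$, then $\sum_y\eta_{y,s}(v)\ge|B(v,2s)|\ge V_s$. Also $\sum_i[m_s\Phi_s-i+1]=m_s\Phi_s$. Hence $\sum_{y,i}c_a\chi_a=\Phi_s$.

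(ii) If $\varphi(v)>0$, then $v$ lies in no $X_s$. Thus $|B(v,2)|<V_2\le4\kappa$.

(iii) Let $uv$ be a link with $\chi_a(v)>0$, and choose $x\in X_s$ with $d(v,x)<s$. Only users $y'\in B(v,3s)\subset B(x,4s)$ can have $\eta_{y',s}$ nonzero at $u$ or $v$. By Inequality (4.4), $|\nabla_{uv}Z_s|\le256V_s/s$. We can therefore take $\ell_a=O(m_s/s)=O(R/s^2)$. Furthermore, $A_a\subset B(y,3s)\subset B(x,7s)$, so $|A_a|\le V_{8s}$. It follows that $|A_a|\ell_a^2\lesssim K(s/R)^4R^2/s^4=\kappa$.

(iv) If $v\in A_{(y,s,i)}$, then $d(v,X_s)\le s$, $y\in B(v,3s)$, and $i<m_s(\Phi_s(v)+2/s)+1$. By Inequality (4.4), there are at most $256V_s$ choices of $y$. The sum is thus at most
$$256\sum_s\Big(\Phi_s(v)+\frac2s+\frac sR\Big)\le256\cdot5 .$$

(v) The value $\chi_a(u)$ is determined by $G[B(u,3R)]$, and $v\in A_a$ implies $A_a\subset B(v,6R)$. □

*Proof of Theorem 2.7.* (i) If $D\ge4$ in Lemma 4.1, then $D\gtrsim q^*$. Otherwise $q^*\le81$, and the claim follows from $q\ge1$.

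(ii) The constant weight $1/\min\{\Delta,K\}$ is $\min\{\Delta,K\}$-optimal, and only the links of the moving user change. This settles the cases $\Delta\le1+K/r^2$, $r<20$, and $K=3$.

In the remaining cases, let $R$ be the largest power of two not exceeding $\min\{r/10,\sqrt K\}$, and apply Lemma 4.5. Then $1\le\kappa\lesssim1+K/r^2$.

For each $a$, let $w_a$ and $w_a'$ be the weights on $G[A_a]$ from Lemmas 4.3 and 4.4, with $S$ the support of $\chi_a$. Fix these choices once for all possible labeled data. Put $w^0(uv):=1/\max\{\deg u,\deg v\}$ and
$$w:=\frac1{2561}\Big(w^0+\sum_ac_a(w_a+w'_a)\Big).$$
By Lemma 4.5 (iv), $w\in\mathcal W(G)$. By Lemma 4.5 (v), the rule has radius $r$.

Let $w^*$ be optimal for $G$, let $w_a^*$ be its restriction to $G[A_a]$, and fix $f\in\mathbb R^I$. Apply Lemma 4.3 to $(w_a^*+w_a')/2$. Together with Lemma 4.5 (iii), it gives $h_a\in\mathbb R^{A_a}$ with
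$$\mathcal E_{w^*_a}(h_a)+\mathcal E_{w'_a}(h_a)+\ell_a^2\sum_{v\in A_a}(f(v)-h_a(v))^2\lesssim\kappa\,\mathcal E_{w_a}(f).\tag{4.5}$$
Decompose $f=h+g$, where
$$h:=\varphi f+\sum_ac_a\chi_ah_a,\qquad g:=\sum_ac_ag_a,\qquad g_a:=\chi_a(f-h_a).$$

For a link $uv$, Lemma 4.5 (i) gives
$$\begin{aligned}h(u)-h(v)={}&\varphi(u)(f(u)-f(v))+\sum_ac_a\chi_a(u)(h_a(u)-h_a(v))\\&+\sum_ac_a(\chi_a(u)-\chi_a(v))(h_a(v)-f(v)).\end{aligned}$$
The sums run over the indices with $u,v\in A_a$, since every other $\chi_a$ vanishes at both ends.

We square this identity, using convexity on the first line and Lemma 4.5 (iv) on the second. We then multiply by $w^*(uv)$ and sum. Lemma 4.5 (ii) gives $\varphi(u)w^*(uv)\le4\kappa w^0(uv)$. With Inequality (4.5), we obtain
$$\gamma^*(G)\operatorname{Var}(h)\le\mathcal E_{w^*}(h)\lesssim\kappa\,\mathcal E_{w^0}(f)+\kappa\sum_ac_a\mathcal E_{w_a}(f)\lesssim\kappa\,\mathcal E_w(f).$$

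Next, the pairwise formula for the variance and Lemma 4.5 (iv) give $\operatorname{Var}(g)\le2560\sum_ac_a\operatorname{Var}(g_a)$. By Lemma 4.4,
$$\gamma^*(G)\operatorname{Var}(g_a)\le2\mathcal E_{w'_a}(g_a)\lesssim\mathcal E_{w'_a}(f)+\mathcal E_{w'_a}(h_a)+\ell_a^2\sum_{v\in A_a}(f(v)-h_a(v))^2 .$$
Inequality (4.5) now yields $\gamma^*(G)\operatorname{Var}(g)\lesssim\kappa\,\mathcal E_w(f)$.

Since $\operatorname{Var}(f)\le2\operatorname{Var}(h)+2\operatorname{Var}(g)$, we conclude that $\gamma(w)\gtrsim\gamma^*(G)/\kappa$. □

## 5. Application to the network resource allocation problem

Fix a network and weights $w$ with $\gamma(w)>0$. Their matrix $\Omega$ satisfies Assumption (A6) of [10]. Give user $i$ the feasible set $[-1,1]$ and the utility function $\mathcal U^{(i)}(x):=-\frac12(x-b_i)^2$, where $\sum_ib_i=0$ and $\|b\|\le1$. The optimal allocation is $0$.

Algorithm 2.9 of [10] has $x_0\in[-1,1]^I$, and its iterates and outputs are
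$$x_{n+1}=\frac{\Omega x_n+\alpha_{n+1}b}{1+\alpha_{n+1}},\qquad z_n=\frac{\sum_{k=1}^n\alpha_kx_k}{\sum_{k=1}^n\alpha_k}.$$

**Proposition 5.1.** *Suppose that $\alpha_n\in(0,1]$ decreases to $0$ and $\sum_n\alpha_n^2=\infty$. Then*
$$\max_b\ \lim_{n\to\infty}\frac{\sum_{k=1}^n\alpha_k}{\sum_{k=1}^n\alpha_k^2}\,\|z_n\|=\frac1{\gamma(w)}.$$

*Proof.* Put $L:=\mathrm{Id}-\Omega$ and $s_n:=\sum_{k=1}^n\alpha_k^2$. In this proof, constants may depend on the network. The iteration reads
$$Lx_k=(x_k-x_{k+1})+\alpha_{k+1}(b-x_{k+1}).\tag{5.1}$$
The mean $\bar x_k$ of the coordinates keeps its sign and satisfies $\alpha_{k+1}\bar x_{k+1}=\bar x_k-\bar x_{k+1}$. Hence $\sum_{k\ge1}\alpha_k|\bar x_k|\le1$.

Multiply Equation (5.1) by $\alpha_k^2$ and sum by parts. This gives $L\sum_{k=1}^n\alpha_k^2x_k=o(s_n)$, and so $\sum_{k=1}^n\alpha_k^2x_k=o(s_n)$.

Now multiply Equation (5.1) by $\alpha_k$ instead. Since $\sum_k(\alpha_k-\alpha_{k+1})\alpha_{k+1}\le1$, we get $L\sum_{k=1}^n\alpha_kx_k=s_nb+o(s_n)$.

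Thus $s_n^{-1}\sum_{k=1}^n\alpha_kx_k$ tends to the solution of $Lx=b$ with mean zero. The largest norm of this solution is $1/\gamma(w)$. □

For this family, weights are $q$-optimal precisely when their worst-case error constant is within a factor $q$ of the least one attainable with symmetric weights and the same step sizes. Theorems 2.5 and 2.7 thus bound the revisions needed to keep this property whenever the algorithm is run on the current network.

## 6. Conclusion and future work

We proved two limits on adapting the symmetric weights of the multicast algorithm to arrivals and departures. Staying within any constant factor of the optimal gap can require polynomially many users to act per move. When degrees are unrestricted, it can also require revisions at a distance of order $\sqrt K$, and that distance is sufficient. The following problems remain.

- The bounds in Theorem 2.5 agree up to a constant in the exponent in the range of Corollary 2.6, but not for all $\tau$. We do not know whether $K^{O(1/q)}$ per move suffices without (H3).
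- The rule in Theorem 2.7 (ii) needs the bound $K$, and we placed no limit on message sizes or local computation. An efficient version would be useful.
- For nonsymmetric matrices, a natural measure is the singular-value gap of [7]. Our theorems make no claim about it.

## 7. Appendix–mathematical preliminaries

**Proposition 7.1.** *The following standard facts hold in finite dimensions* (see [4] for (ii)–(iv)).

(i) *If $\Pi$ is the metric projection onto a nonempty closed convex set, then $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive.*

(ii) *For numbers $\xi(e)\ge0$, linear programming duality gives*
$$\max_{w\in\mathcal W}\sum_ew(e)\xi(e)=\min\Big\{\sum_vy(v):\ y\ge0,\ \ y(u)+y(v)\ge\xi(uv)\text{ on all links}\Big\}.$$

(iii) *For a function that is affine in each variable on a product of two nonempty compact convex sets, the minimum over one set and the maximum over the other can be interchanged.*

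(iv) *Suppose that a differentiable convex function is minimized under linear inequalities and a linear matrix inequality, and that some point satisfies them all strictly. Then every minimizer has nonnegative scalar multipliers and a positive semidefinite matrix multiplier satisfying stationarity and complementary slackness.*
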